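# Continuous Canonicalisation of Reducible Hyperbolic Tangent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many parameters of a neural network can implement the same function. A *canonicalisation* selects one representative parameter for each function. The known canonicalisation for hyperbolic tangent networks erases redundant hidden units and sorts the rest, so the representative jumps whenever two units change places in the order.

In this paper, we ask whether the redundant units can instead be used to remove these jumps. For a single hidden layer of $h$ units, with $n$ inputs and one output, we show that the functions requiring exactly $r$ units can be canonicalised continuously if and only if $h\ge (n+1)r-n\,s(r)$, where $s(r)$ is the least digit sum of $r$ in a prime base. With one input, a majority of redundant units is therefore sufficient, and is necessary up to a logarithmic term. Below the threshold, we find the exact number of continuous branches needed, and we show that continuous approximation also fails, even with unbounded weights.

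## 1 Introduction

Many procedures in deep learning turn a target function into a network parameter. Often the parameter depends continuously on the target, as when it is produced by a hypernetwork or by a fixed number of gradient steps. It is not enough for such a procedure that each target can be implemented. The implementations must also fit together continuously.

For single-hidden-layer hyperbolic tangent networks, Farrugia-Roberts (2023) gives an algorithm that selects one parameter for each function. It turns redundant units into *blank* units, with all weights zero, and then negates and sorts the others. The same paper shows that a blank unit can take over the role of another unit without changing the function. These *blank-exchange manoeuvres* connect any two equivalent reducible parameters.

Together, the two results suggest a question. Sorting is discontinuous, but blank-exchange manoeuvres reorder units continuously. **How many redundant units does it take to make canonicalisation continuous?**

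Some are certainly needed. Take two units with equal outgoing weights, and let their incoming weights and biases make half a turn around each other. The function returns to its starting value, but the units have been swapped. No continuous choice of two-unit parameter exists along this loop. A third unit lets us undo the swap on the way. For larger networks, however, the manoeuvres must be coordinated across high-dimensional families of functions, and path connectivity no longer suffices.

Let $s_p(r)$ be the sum of the base-$p$ digits of $r\geq 1$. For networks with $n$ inputs, put
$$
s(r)=\min_{p\text{ prime}}s_p(r),\qquad H(r)=(n+1)r-n\,s(r).
$$
The *rank* of a parameter is the least number of units that can implement its function. Our contributions are as follows.

1. In Section 4, we give an algorithm that shares $r$ units among $h$ positions while preserving the function.
2. In Section 5, we show that any family of rank-$r$ functions needs exactly $\lceil \mathrm{gen}/(h-r+1)\rceil$ continuous branches, where $\mathrm{gen}$ is its Schwarz genus (Theorem 5.2). With a recent computation of the genus, it follows that rank $r$ can be canonicalised continuously if and only if $h\ge H(r)$ (Theorem 5.3).
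3. In Section 6, we show that no width removes the jumps between ranks. We also show that, for one input and prime-power $h$, the algorithm of Farrugia-Roberts has the fewest branches among canonicalisations that erase redundant units.
4. In Section 7, we show that below width $H(r)$ every continuous procedure makes an error of at least a fixed size on a fixed compact family of targets, however large its weights.

Appendix A finds the threshold for networks with at least as many outputs as inputs.

## 2 Related Work

Sussmann (1992) proved that an irreducible hyperbolic tangent network is determined by its function, up to negating and exchanging units. Rüger and Ossen (1997) canonicalise with respect to these symmetries. Fukumizu and Amari (2000) and Şimşek et al. (2021) describe the equivalent parameters created by adding units, and Farrugia-Roberts (2023) canonicalises arbitrary parameters. We study how a representative can vary from one equivalence class to the next.

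The discontinuity of canonical orderings is known in set prediction (Zhang et al., 2020) and equivariant learning (Dym et al., 2024). Dym et al. restore continuity by taking weighted averages over several orderings. Closest to our question is the preprint arXiv:2612.32444, which requires weights to depend continuously on a target. It uses parallel copies of a model that fall silent in turn, and its Corollary 6 finds the sharp ReLU width for the targets $|u\cdot x|$, with an error floor below that width. In our setting, one copy of the network per ordering would use $r\cdot\mathrm{gen}$ units, which is about $nr^2$. We show that the optimum is $r+\mathrm{gen}-1$, which is about $(n+1)r$.

The genus is due to Schwarz (1966), and Smale (1987) used it to bound branching in root-finding algorithms. Its value for configuration spaces, quoted as Theorem 3.2, is not our result. The lower bound is due to Vassiliev (1988) and Karasev (2009). De Concini et al. (2004) settled six points in the plane. The matching upper bound was recently proved in arXiv:2612.29248, and for the plane also in arXiv:2612.34510.

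Our allocation space is a signed version of the complex $\mathrm{Hom}(K_r,K_h)$ of Babson and Kozlov (2006). We decompose it as Kozlov (2023) and Meshulam, in the appendix to that paper, decompose Stirling complexes. Additive bounds resembling ours occur for colouring numbers of free group actions (Aarts et al., 1996; Martinez-Figueroa, 2021).

Close functions need not have close parameters (Petersen et al., 2021). Bioli et al. (2026) prove inverse stability near an irreducible hyperbolic tangent network when the approximating networks have the same width. Section 7 needs a statement for wider approximating networks, whose weights can diverge. Like Fefferman (1994), we identify units through their complex poles.

## 3 Preliminaries

**Networks.** Fix $n\ge1$. A parameter $w=(a_1,b_1,c_1,\dots,a_h,b_h,c_h,d)\in\mathcal W_h=\mathbb R^{(n+2)h+1}$, with $b_i\in\mathbb R^n$, implements
$$
f_w(x)=d+\sum_{i=1}^h a_i\tanh(b_i\cdot x+c_i).
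$$
We call $z_i=(b_i,c_i)\in\mathbb R^{n+1}$ the *feature* of unit $i$. Parameters are *equivalent* if they implement the same function. Let $\mathcal W_{h,r}\subseteq \mathcal W_h$ be the set of parameters of rank $r$. For $r\le h$, we embed $\mathcal W_r$ in $\mathcal W_h$ by appending blank units.

A parameter is *irreducible* if all $a_i\ne0$, all $b_i\ne0$, and $z_i\ne\pm z_j$ for $i\ne j$. Let $\mathcal I_r\subseteq\mathcal W_r$ be the set of irreducible parameters. For $u\in\mathcal I_r$, we write $\alpha_j$, $\zeta_j$ and $\delta$ for the outgoing weights, features and output bias. Negating and exchanging units generates the group $G_r$ of signed permutations, which acts freely on $\mathcal I_r$.

For $z=(b,c)$ with $b\neq0$, define the *net weight*
$$
\nu_w(z)=\sum_{i:\,z_i=z}a_i-\sum_{i:\,z_i=-z}a_i .
$$
We use the following facts (Sussmann, 1992; Farrugia-Roberts, 2023, Theorems 4.2 and 5.2 and Appendix A). Equivalent parameters have the same net weights. A parameter $w$ of rank $r$ has nonzero net weight at exactly $r$ pairs $\pm z$. The irreducible parameters equivalent to $w$ have one unit $(\nu_w(z),z)$ for each such pair, and form a single orbit $[w]\in\mathcal I_r/G_r$. In particular,
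$$
\text{if }\nu_w(z)\neq0,\text{ then every parameter equivalent to }w\text{ has a feature }\pm z. \tag{1}
$$

**Lemma 3.1.** *Let $w^t\to w$ in $\mathcal W_h$, and let $\nu_w(z)\ne0$. Then there are $z^t\to z$ such that, for large $t$, $\nu_{w^t}(z^t)$ is nonzero and has the sign of $\nu_w(z)$. Moreover, $w\mapsto[w]$ is continuous on $\mathcal W_{h,r}$.*

*Proof.* Take a small closed ball about $z$ on which $b\ne0$ and which contains no point $\pm z_i$ other than $z$. For large $t$, the sum of $\nu_{w^t}$ over this ball is the signed sum of the $a_i^t$ over the units with $z_i=\pm z$. It therefore tends to $\nu_w(z)$. Its nonzero terms lie at points tending to $z$, and one of them has the required sign.

Now suppose all ranks equal $r$, and apply this at each feature of some $u\in[w]$. This accounts for all $r$ pairs at which $w^t$ has nonzero net weight, so each sum has just one nonzero term. Hence there are $u^t\in[w^t]$ whose features and outgoing weights converge to those of $u$. The output biases converge because $f_{w^t}(0)\to f_w(0)$. ∎

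**Canonicalisations.** Let $S\subseteq\mathcal W_h$ be a union of equivalence classes. A *canonicalisation of $S$* is a map $C:S\to\mathcal W_h$ that is constant on each class and satisfies $f_{C(w)}=f_w$. It *has $N$ branches* if $S$ is covered by $N$ sets, each a union of classes, such that the restriction of $C$ to each set is continuous. We assume no regularity of these sets. Having one branch means being continuous.

**Genus.** Let a finite group $G$ act freely by isometries on a metric space $X$. Call an invariant subset *sortable* if it has a locally constant equivariant map to $G$, or equivalently to some free $G$-set. For $G_r$, this means that the units can be signed and ordered continuously. The *genus* $\mathrm{gen}(X)$ is the least number of sortable sets covering $X$.

This agrees with Schwarz's definition by open sets. Indeed, if a sortable set has fibres $A_g$ for $g\in G$, the sets of points strictly closer to one $A_g$ than to all the others form a sortable open neighbourhood of it. We use these standard properties (Schwarz, 1966).

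- $\mathrm{gen}(X)\le k+1$ if and only if $X$ has a continuous equivariant map to a free $G$-complex of dimension at most $k$. That complex may be taken to be the join $G^{*(k+1)}$, which is $(k-1)$-connected.
- A continuous equivariant map $X\to Y$ gives $\mathrm{gen}(X)\le\mathrm{gen}(Y)$.
- Restricting the action to a subgroup does not increase the genus.

Let $\mathrm{Conf}_r(\mathbb R^D)$ be the space of $r$-tuples of distinct points of $\mathbb R^D$, with the permutation action of $S_r$.

**Theorem 3.2** (Vassiliev, 1988; Karasev, 2009; arXiv:2612.29248). *For $D\ge2$ and $r\ge1$,*
$$\mathrm{gen}(\mathrm{Conf}_r(\mathbb R^D))=(D-1)(r-s(r))+1.$$

**Lemma 3.3.** *For $r\ge1$, we have $\mathrm{gen}(\mathcal I_r)=n(r-s(r))+1$.*

*Proof.* Let $\mathcal I_r^+$ be the subset where all $\alpha_j>0$. The signs of the $\alpha_j$ are locally constant. So a $G_r$-invariant set is sortable exactly when its intersection with $\mathcal I_r^+$ is sortable for $S_r$.

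Reading off the features maps $\mathcal I_r^+$ equivariantly to $\mathrm{Conf}_r(\mathbb R^{n+1})$. For a map back, identify $\mathbb R^{n+1}$ with the open half-space of features with positive first coordinate, and set $\alpha_j=1$ and $\delta=0$. Now apply Theorem 3.2. ∎

## 4 Allocating Redundant Units

To avoid committing to an order, we let each of the $r$ units occupy several of the $h$ positions at once.

**Definition 4.1** (Allocation). An *allocation* is a real $r\times h$ matrix $\mu$ in which each row has $\ell_1$ norm one and each column has at most one nonzero entry. Let $K(h,r)$ be the space of allocations. It is a finite complex whose cells are products of simplices, and $G_r$ acts on it by negating and permuting rows.

A position must not carry outgoing weight until its feature has arrived at the right value. The following algorithm uses small entries of $\mu$ to move features, and larger entries to share out weight.

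**Algorithm 4.2** (Placement). Given $u\in\mathcal I_r$ and $\mu\in K(h,r)$, compute $\mathrm{Place}(u,\mu)\in\mathcal W_h$ as follows.

1. *Split each entry.* Put $\theta=1/(2h)$, and set
$$\mu'_{ji}=\max(-1,\min(1,\mu_{ji}/\theta)),\qquad \mu''_{ji}=\mu_{ji}-\theta\mu'_{ji}.$$
2. *Position the features.* Set $z_i=\sum_j\mu'_{ji}\zeta_j$.
3. *Share the outgoing weights.* Set $E_j=\sum_i|\mu''_{ji}|$ and $a_i=\sum_j\mu''_{ji}\alpha_j/E_j$.
4. Return $(a_1,z_1,\dots,a_h,z_h,\delta)$.

**Theorem 4.3.** *The map $\mathrm{Place}$ is continuous, $\mathrm{Place}(u,\mu)$ is equivalent to $u$, and $\mathrm{Place}(gu,g\mu)=\mathrm{Place}(u,\mu)$ for all $g\in G_r$.*

*Proof.* Each row of $\mu$ has an entry of absolute value at least $1/h>\theta$. So $E_j>0$, and every step is continuous.

If $\mu''_{ji}\ne0$, then $z_i=\operatorname{sign}(\mu_{ji})\,\zeta_j$. Since $\tanh$ is odd, position $i$ then contributes the fraction $|\mu''_{ji}|/E_j$ of unit $j$ of $u$. For each $j$ these fractions sum to one. All other positions have zero outgoing weight.

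Finally, $\mu'_{ji}$ and $\mu''_{ji}$ are odd functions of $\mu_{ji}$. Negating or permuting units together with their rows therefore leaves the output unchanged. ∎

It remains to choose $\mu$ continuously and equivariantly in $u$. Each redundant unit makes room for one more dimension of such choices.

**Lemma 4.4.** *For $h\ge r\ge0$, the space $K(h,r)$ is $(h-r-1)$-connected.*

*Proof.* Here $(-1)$-connected means nonempty. If $r=0$ the space is a point, and if $h=r$ it is nonempty. Otherwise put $k=h-r\geq1$ and use induction on $h$.

For each row $j$ and sign $\sigma$, let $K_{j,\sigma}$ be the subcomplex in which the last column is a nonnegative multiple of $\sigma e_j$. These $2r$ subcomplexes cover $K(h,r)$. Any two of them meet in the subcomplex where the last column is zero. This is a copy of $K(h-1,r)$, so it is $(k-2)$-connected.

Within $K_{j,\sigma}$, interpolate row $j$ linearly to $(0,\dots,0,\sigma)$. This preserves its $\ell_1$ norm and the condition on columns. It is a deformation retraction onto a copy of $K(h-1,r-1)$, so $K_{j,\sigma}$ is $(k-1)$-connected.

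A union of two $(k-1)$-connected complexes with $(k-2)$-connected intersection is $(k-1)$-connected (Björner, 1995, Lemma 10.3). Add the $K_{j,\sigma}$ one at a time. ∎

**Remark 4.5.** Along an edge of $K(h,r)$, Algorithm 4.2 performs one blank-exchange manoeuvre, possibly with negation. The nonnegative allocations in $K(3,2)$ form a hexagon, on which swapping the rows acts antipodally. For $n=1$, normalise $\alpha_1,\alpha_2>0$ and use the direction of $\zeta_1-\zeta_2$ to select a point of this hexagon. This gives a continuous canonicalisation of $\mathcal W_{3,2}$. The half-turn from the introduction triggers three blank exchanges, which undo the swap.

## 5 The Width Threshold

An arbitrary canonicalisation need not resemble Algorithm 4.2. For example, it could use constant units or groups of units that cancel. The next lemma shows that this gives no advantage. Its tolerance $\eta$ will be zero until Section 7.

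**Lemma 5.1.** *Let $X\subseteq\mathcal I_r$ be nonempty and invariant, let $\Phi:X\to\mathcal W_h$ be continuous and $G_r$-invariant, and let $\eta\ge0$. Suppose that for every $u\in X$:*

*(i) the $2r$ points $\pm\zeta_j$ are more than $2\eta$ apart; and*

*(ii) for each $j$, some feature of $\Phi(u)$ is at distance at most $\eta$ from $\zeta_j$ or $-\zeta_j$.*

*Then $\mathrm{gen}(X)\le h-r+1$.*

*Proof.* Define an $r\times h$ matrix $T(u)$ as follows. Its entry $(j,i)$ is $\sigma\in\{\pm1\}$ if feature $i$ of $\Phi(u)$ is at distance at most $\eta$ from $\sigma\zeta_j$, and is zero otherwise. By (i), this is well defined and each column has at most one nonzero entry. By (ii), each row has at least one.

The group $G_r$ acts freely on such matrices, and $T$ is equivariant. The number of nonzero entries of $T(u)$ is invariant and lies between $r$ and $h$. Its level sets partition $X$ into at most $h-r+1$ invariant sets.

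Each condition $T_{ji}(u)=\sigma$ is closed. So for $u'$ near $u$, every nonzero entry of $T(u')$ agrees with the corresponding entry of $T(u)$. If $u'$ and $u$ are in the same level set, this forces $T(u')=T(u)$. Thus each level set is sortable. ∎

**Theorem 5.2.** *Let $h\ge r\ge1$, let $X\subseteq\mathcal I_r$ be nonempty and invariant, and let $S\subseteq\mathcal W_h$ consist of all parameters equivalent to a member of $X$. The least number of branches of a canonicalisation of $S$ is*
$$
\left\lceil\frac{\mathrm{gen}(X)}{h-r+1}\right\rceil .
$$

*Proof.* Put $k=h-r$. Suppose $C$ has $N$ branches. They cut out $N$ invariant sets covering $X$, and $C$ is continuous and invariant on each. By (1), Lemma 5.1 applies to each nonempty one with $\eta=0$. Hence $\mathrm{gen}(X)\le N(k+1)$.

Conversely, suppose $\mathrm{gen}(X)\le N(k+1)$. Partition $X$ into invariant sets $X_1,\dots,X_N$, each of genus at most $k+1$. Each $X_l$ maps equivariantly to the free $k$-dimensional complex $G_r^{*(k+1)}$. This complex maps equivariantly to $K(h,r)$, because Lemma 4.4 lets us extend a map over one cell from each orbit in every dimension up to $k$.

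We obtain continuous equivariant maps $\mu_l:X_l\to K(h,r)$. For $w\in S$ with $u\in[w]\subseteq X_l$, define
$$
C(w)=\mathrm{Place}(u,\mu_l(u)).
$$
By Theorem 4.3, this preserves the function and depends continuously on the orbit $[w]\in X_l/G_r$ alone. By Lemma 3.1, $C$ is a canonicalisation with $N$ branches. ∎

**Theorem 5.3.** *Let $h\ge r\ge1$. The least number of branches of a canonicalisation of $\mathcal W_{h,r}$ is*
$$
\left\lceil\frac{n(r-s(r))+1}{h-r+1}\right\rceil .
$$
*In particular, a continuous canonicalisation of $\mathcal W_{h,r}$ exists if and only if $h\ge H(r)$.*

*Proof.* Apply Theorem 5.2 to $X=\mathcal I_r$, and use Lemma 3.3. ∎

**Remark 5.4.** We have $1\le s(r)\le\log_2(r+1)$, and $s(r)=1$ exactly when $r$ is one or a prime power. For one input, the first thresholds are as follows.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
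| $H(r)$ | 1 | 3 | 5 | 7 | 9 | 10 | 13 | 15 | 17 | 18 |

So the condition $r\le h/2$, under which Farrugia-Roberts (2023, Theorem 6.3) connects equivalent parameters by seven segments, also guarantees continuous canonicalisation when $n=1$. The seven-segment bound holds for every $n$, whereas our threshold grows linearly in $n$ for $r\geq2$.

## 6 Changes of Rank

We now let the rank vary. Extra width cannot remove the resulting jumps, because a new unit can appear with any feature.

**Theorem 6.1.** *Let $h\ge r\ge1$. Every canonicalisation of the parameters of rank at most $r$ in $\mathcal W_h$ needs at least $r+1$ branches. If $h\ge H(r)$, then $r+1$ branches suffice.*

*Proof.* By Legendre's formula, $r-s_p(r)$ is $p-1$ times the exponent of $p$ in $r!$. Hence $H$ is increasing. If $h\ge H(r)$, we can therefore use one branch for each positive rank. For rank zero, use $w\mapsto(0,\dots,0,f_w(0))$.

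For the lower bound, fix a canonicalisation $C$ and its branches. Let $V\subseteq\mathcal W_r$ be the open set where all $b_i\ne0$ and the features are distinct up to sign. For $j=0,\dots,r$, we find $w^j\in V$ such that:

- $a_i\ne0$ exactly when $i\le j$; and
- some open neighbourhood $O\subseteq V$ of $w^j$ misses $j$ of the branches.

The case $j=0$ is immediate. Suppose $j<r$. Moving $z_{j+1}$ slightly does not change the function of $w^j$, so we may assume that neither of $\pm z_{j+1}$ is a feature of $C(w^j)$.

Let $A$ be a branch containing $w^j$. It is not one of the $j$ missed branches. By continuity on $A$, we can shrink $O$ so that, for all $w\in O\cap A$, neither of $\pm z_{j+1}(w)$ is a feature of $C(w)$. By (1), these $w$ have $a_{j+1}=0$. Thus $O\cap\{a_{j+1}\ne0\}$ also misses $A$, and we obtain $w^{j+1}$ by making $a_{j+1}$ small and nonzero.

Finally, $w^r$ lies outside $r$ branches, so there must be another. ∎

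Call a canonicalisation *reducing* if $C(w)$ always has $h-\operatorname{rank}(w)$ blank units. Algorithm 4.1 of Farrugia-Roberts (2023) is reducing.

**Theorem 6.2.** *Let $h\geq1$, and let $N$ be the least number of branches of a reducing canonicalisation of all of $\mathcal W_h$. Then*
$$
(n+1)(h-s(h))+2\;\le\; N\;\le\;(n+1)(h-1)+2 .
$$
*For $n=1$, the algorithm of Farrugia-Roberts has $2h$ branches, which is optimal when $h$ is a prime power.*

*Proof.* For the upper bound, reduce $w$, negate units to make their outgoing weights positive, sort the features in decreasing lexicographic order, and append blank units. When $n=1$, we may instead make the incoming weights positive, which gives the algorithm of Farrugia-Roberts.

For $\ell=1,\dots,n+1$, let $\rho_\ell(w)$ count the distinct length-$\ell$ prefixes of the resulting non-blank features. Under either sign convention, Lemma 3.1 shows that $\rho_\ell$ is lower semicontinuous. The sum $\sum_\ell\rho_\ell$ is either zero or between $n+1$ and $(n+1)h$. Take its level sets as the branches.

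On a level set, each $\rho_\ell$ is locally constant. In particular, so is the rank $\rho_{n+1}$, and hence $[w]$ is continuous. Distinct prefixes remain distinct nearby. Since their number is constant, equal prefixes remain equal. The lexicographic order is therefore locally constant, and the output is continuous.

For the lower bound, let $C$ be reducing. Choose an open ball $B\subset\mathbb R^{n+2}$ of units $(a,z)$ such that $a$ and the first coordinate of $z$ are positive on $\overline B$. For $y=(a_i,z_i)_{i}\in\overline B^{\,h}$, put
$$
w_\epsilon(y)=(\epsilon a_1,z_1,\dots,\epsilon a_h,z_h,0).
$$

Let $A_0$ be a branch containing the class of the zero function, on which $C=0$. For small $\epsilon>0$, no $w_\epsilon(y)$ lies in $A_0$. Otherwise a sequence of them would converge to some $w_0(y)\in A_0$, and their images under $C$ would tend to zero. But by (1), each image has a feature bounded away from zero. Fix such an $\epsilon$.

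For any other branch $A$, consider the invariant set
$$Y_A=\{y\in\mathrm{Conf}_h(B):w_\epsilon(y)\in A\}.$$
No cancellation occurs in $w_\epsilon(y)$. As $C$ is reducing, exactly one position $\tau_i(y)$ of $C(w_\epsilon(y))$ has feature $\pm z_i$. This uniqueness and the continuity of $C$ on $A$ make $\tau_i$ locally constant on $Y_A$.

Units with the same $\tau_i$ have the same feature, so they have different $a_i$. Ordering the units by $(\tau_i,a_i)$ thus shows that $Y_A$ is sortable. The sets $Y_A$ cover $\mathrm{Conf}_h(B)\cong\mathrm{Conf}_h(\mathbb R^{n+2})$. By Theorem 3.2, there are at least $(n+1)(h-s(h))+1$ branches besides $A_0$. ∎

## 7 Approximate Canonicalisation

Let $\|\cdot\|$ be the norm of $L^2([0,1]^n)$. To extend our lower bound to approximations, we need a stable form of (1). The difficulty is that the approximating networks may contain arbitrarily steep units, with arbitrarily large outgoing weights that nearly cancel.

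**Lemma 7.1.** *Let $u\in\mathcal I_r$, and let $v^t\in\mathcal W_h$ satisfy $\|f_{v^t}-f_u\|\to0$. Then, for each $j$, the distance from $\{\pm\zeta_j\}$ to the set of features of $v^t$ tends to zero.*

*Proof.* We pass to subsequences freely and usually suppress $t$. Suppose the claim fails for some $j$. Regard $e=f_{v^t}-f_u$ as one network, and number its units so that the first has feature $\zeta_j$. This unit does not depend on $t$, and all other features stay away from $\pm\zeta_j$. We may assume that each feature either converges, or diverges in norm with a limiting direction.

*Step 1: restrict to a line.* On the line $x_0+y\omega$, a feature $(b,c)$ becomes $(b\cdot\omega,\ b\cdot x_0+c)$. For generic $\omega$ and every $x_0$, this linear map is nonzero on any prescribed finite set of nonzero vectors. Apply this to the limiting directions, and to the vectors $\zeta_j\pm z$ where $z$ is the limit of another feature. Choose $\omega$ also so that the first unit has nonzero slope.

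By Fubini's theorem, a subsequence of $e$ tends to zero in $L^2$ on some segment parallel to $\omega$. We have reduced to
$$
e(y)=d+\sum_{i=1}^M a_i\tanh(b_iy+c_i)\longrightarrow0\quad\text{in }L^2(J),
$$
where $J$ is an interval. The first unit is fixed, $a_1b_1\ne0$, and no other feature accumulates at $\pm(b_1,c_1)$.

Absorb the units with $b_i=0$ into $d$. Assume the centres $-c_i/b_i$ converge in $[-\infty,\infty]$, and shrink $J$ to a closed interval avoiding their limits. After negating units, we have $b_iy+c_i<0$ on $J$. Put $q_i(y)=\exp(2b_iy+2c_i)$, so that
$$
\tanh(b_iy+c_i)=1-\frac{2}{1+q_i(y)},\qquad 0<q_i<1\text{ on }J .
$$
Assume also that each $c_i$, and each $\lambda_I=2\sum_{i\in I}b_i$ for $I\subseteq\{1,\dots,M\}$, converges in $[-\infty,\infty]$.

Call unit $i$ *steep* if $|b_i|\to\infty$. For a steep unit, $q_i\to0$ uniformly on $J$. For any other unit, $c_i$ is bounded above, so $q_i$ converges locally uniformly on $\mathbb C$.

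*Step 2: discard the fast exponentials.* Call $I$ *slow* if $\lambda_I$ has a finite limit. For an expression $F=\sum_I\kappa_I\exp(\lambda_Iy)$, with coefficients depending arbitrarily on $t$, let $F^\circ$ be the sum over slow $I$. We claim that
$$
F\to0\text{ in }L^2(J)\quad\Longrightarrow\quad F^\circ\to0\text{ locally uniformly on }\mathbb C. \tag{2}
$$

Let $D=d/dy$ and $P=\prod_{I\text{ not slow}}(1-D/\lambda_I)$. This operator has fixed order and convergent coefficients. So $PF^\circ=PF$ tends to zero as a distribution on the interior of $J$.

Both $F^\circ$ and $PF^\circ$ solve $\prod_{I\text{ slow}}(D-\lambda_I)\varphi=0$, a monic equation of fixed order with convergent coefficients. Identify solutions with their initial data at $0$. The fundamental solutions converge locally uniformly on $\mathbb C$ to those of the limiting equation. Hence the initial data of $PF^\circ$ tend to zero. Otherwise, normalising them would give a nonzero solution of the limiting equation that vanishes on $J$.

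On initial data, $D$ acts by a bounded companion matrix, so $P$ tends to the identity. The initial data of $F^\circ$ therefore tend to zero as well, which proves (2).

*Step 3: remove the steep units.* Write $e=e_0+e_1$, where $e_1$ is the sum of the steep units. Let $Q$ be the product of the $1+q_i$ over the non-steep units, and let $R$ be the product over the steep units. Both $R-1$ and
$$
eQR=(e_0Q)R+Q(e_1R)
$$
expand into expressions of the form in Step 2, and both tend to zero in $L^2(J)$. A set $I$ is slow exactly when its steep part is slow. So (2) gives
$$
R^\circ\to1,\qquad e_0QR^\circ+Q\,(e_1R)^\circ\to0,
$$
locally uniformly on $\mathbb C$.

The limit of $Q$ is a nonzero entire function. On any circle avoiding its zeros, we conclude that $e_0+(e_1R)^\circ/R^\circ\to0$ uniformly. For large $t$, the second term is holomorphic on the enclosed disc. Therefore the sum of the residues of $e_0$ in that disc tends to zero.

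*Step 4: compare residues.* Unit $i$ has simple poles at $-c_i/b_i+k\pi\sqrt{-1}/(2b_i)$ for odd $k$, each with residue $a_i/b_i$. The poles of a non-steep unit leave every compact set unless its feature has a finite limit with nonzero slope.

Let $y_*=-c_1/b_1$. For $\beta>0$, let $\varrho_\beta$ be the sum of $a_i/b_i$ over the units whose centres tend to $y_*$ and whose absolute slopes tend to $\beta$. Only finitely many values of $\beta$ occur. Applying Step 3 to a small circle about $y_*+\pi\sqrt{-1}/(2\beta)$ gives
$$
\varrho_\beta+\varrho_{3\beta}+\varrho_{5\beta}+\cdots\longrightarrow0 .
$$
By downward induction on $\beta$, every $\varrho_\beta$ tends to zero. But only the first unit contributes to $\varrho_{|b_1|}$, which is thus the nonzero constant $a_1/b_1$. This is a contradiction. ∎

**Theorem 7.2.** *For each $r\ge1$, there is a compact invariant set $X\subseteq\mathcal I_r$ with the following property. If $h<H(r)$, then there is $\varepsilon>0$ such that every continuous map $\Phi:X\to\mathcal W_h$ depending only on $f_u$ satisfies*
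$$
\max_{u\in X}\|f_{\Phi(u)}-f_u\|\ge\varepsilon .
$$

*Proof.* The space $\mathrm{Conf}_r(\mathbb R^{n+1})$ has a compact equivariant deformation retract (Blagojević and Ziegler, 2014, Theorem 3.13). Embed this retract in $\mathcal I_r$ as in Lemma 3.3, and let $X$ be the union of its $G_r$-translates. Then $\mathrm{gen}(X)=\mathrm{gen}(\mathcal I_r)=H(r)-r+1$.

By compactness, condition (i) of Lemma 5.1 holds on $X$ for some $\eta>0$. We claim that there is $\varepsilon>0$ such that, for $u\in X$ and $v\in\mathcal W_h$ with $\|f_v-f_u\|<\varepsilon$, each pair $\pm\zeta_j$ is within $\eta$ of a feature of $v$. If not, take counterexamples $(u^t,v^t)$ with errors tending to zero and with $u^t\to u\in X$. Then $\|f_{v^t}-f_u\|\to0$, contradicting Lemma 7.1.

A map $\Phi$ with all errors below $\varepsilon$ would therefore satisfy the hypotheses of Lemma 5.1. This would give $\mathrm{gen}(X)\le h-r+1$, that is, $h\ge H(r)$. ∎

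**Corollary 7.3.** *Let $h<H(r)$, and take $X$ and $\varepsilon$ as above. For every initial parameter $v_0\in\mathcal W_h$, there is a target $u\in X$ such that gradient flow on $L_u(v)=\|f_v-f_u\|^2$ from $v_0$ has loss at least $\varepsilon^2$ at all times.*

*Proof.* The loss is smooth, and the flow $v_u(t)$ satisfies $|v_u(t)-v_0|^2\le tL_u(v_0)$, so it exists for all $t\geq0$. For fixed $t$, it is continuous in $u$ and depends only on $f_u$. By Theorem 7.2, the compact sets $\{u\in X:L_u(v_u(t))\ge\varepsilon^2\}$ are nonempty. They decrease with $t$, so they have a common point. ∎

## 8 Discussion

Our results separate two sources of discontinuity in canonicalisation.

- Jumps caused by ordering the units can be removed by adding width. With $k$ redundant units, one branch does the work of exactly $k+1$ branches at minimal width.
- Jumps caused by changes of rank persist at every width. Once the width reaches $H(r)$, they are the only jumps needed up to rank $r$.

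**Remaining questions.** Algorithm 4.2 is explicit, but the allocation maps come from an extension argument, and we do not claim that they can be computed efficiently. Theorem 6.2 leaves a gap of order at most $n\log h$ when $h$ is not a prime power. We also have not determined the optimal number of branches on all of $\mathcal W_h$ for canonicalisations that need not be reducing.

**Continuity and learning.** Theorem 7.2 gives a reason for overparameterisation that does not depend on the choice of continuous learning procedure. To handle all rank-$r$ targets accurately, such a procedure needs about $n+1$ times as many units as any one target does, when $r$ is large. This is a worst-case statement. Our $\varepsilon$ comes from compactness, and the targets in Corollary 7.3 may form a null set. Quantifying how learning slows near those targets would be a useful next step.

## 9 Conclusion

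Redundant units do more than connect the parameters that implement one function. In sufficient number, they allow a representative to be chosen continuously across all functions of a given rank. For single-output hyperbolic tangent networks, that number is exactly $n(r-s(r))$. With fewer, even sufficiently accurate approximation requires a discontinuity.

## Appendix A: Networks with Several Outputs

Now let $a_i,d\in\mathbb R^m$. The facts about net weights still hold (Farrugia-Roberts, 2023, Appendix A), as does Lemma 3.1 without its assertion about signs. The proofs of Theorems 4.3 and 5.2 are unchanged. The threshold width is therefore $r-1+\mathrm{gen}(\mathcal I_r)$. However, a vector of outgoing weights has no continuous sign, so the genus can be larger.

**Theorem A.1.** *Let $m\ge n$ and $h\geq r\geq1$, and put*
$$
s^*(r)=\min\Big\{s_2(r),\ n\min_{p\text{ odd prime}}s_p(r)\Big\}.
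$$
*Then $\mathcal W_{h,r}$ has a continuous canonicalisation if and only if $h\ge(n+1)r-s^*(r)$.*

The upper bound uses a transfer in the stable range. This strategy is used for configuration spaces in arXiv:2612.29248, and the stable obstruction is that of Klein and Williams (2007). We claim no novelty for the following lemma, and prove it for completeness.

**Lemma A.2.** *Let $G$ be finite and $k\ge2$. Let $Y$ be a free $G$-complex of dimension at most $2k-1$, and let $E$ be a $(k-1)$-connected $G$-complex. Suppose there are $\Gamma_l$-equivariant maps $Y\to E$ for subgroups $\Gamma_l$ whose indices have greatest common divisor one. Then there is a $G$-equivariant map $Y\to E$.*

*Proof.* Let $SE$ be the unreduced suspension, with poles $0$ and $1$, based at $0$. Let $T=\Sigma^\infty SE$, a spectrum with $G$-action. Let $\mathcal P$ be the space of paths from $0$ to $1$ in $\Omega^\infty T$.

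Sending a point to its meridian gives an equivariant map $E\to\mathcal P$. By the Blakers–Massey and Freudenthal theorems, this map is $(2k-1)$-connected. Since $Y$ is free of dimension at most $2k-1$, it suffices to find an equivariant map $Y\to\mathcal P$. Such a map exists exactly when the class $\chi\in[Y,\Omega^\infty T]_G$ of the constant map at $1$ is zero. By hypothesis, $\chi$ restricts to zero for each $\Gamma_l$.

As $Y$ is free, an equivariant map of spectra that is an underlying equivalence induces an isomorphism on these groups. We may therefore invert such maps, and form the composite
$$
t_l:\quad T\longrightarrow\prod_{G/\Gamma_l}T\xleftarrow{\ \simeq\ }\bigvee_{G/\Gamma_l}T\longrightarrow T
$$
from the diagonal and fold maps. The diagonal induces restriction to $\Gamma_l$, so $t_l$ kills $\chi$. On homotopy groups, $t_l$ is multiplication by $[G:\Gamma_l]$.

Choose integers $n_l$ with $\sum_l n_l[G:\Gamma_l]=1$. Then $\sum_l n_lt_l$ is an equivalence that kills $\chi$. Hence $\chi=0$. ∎

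*Proof of Theorem A.1.* Let $F_r$ be the space of feature tuples with all $b_j\ne0$ and with $\zeta_j\ne\pm\zeta_l$ for $j\ne l$. Forgetting the other weights maps $\mathcal I_r$ equivariantly to $F_r$. Setting $\alpha_j=(b_j,0)\in\mathbb R^m$ and $\delta=0$ gives an equivariant map back. So we must prove that $\mathrm{gen}(F_r)=k+1$, where $k=rn-s^*(r)$.

For $n=1$, this follows as in Lemma 3.3, using the signs of the $b_j$. Assume $n\ge2$.

*Lower bound.* The half-space embedding of $\mathrm{Conf}_r(\mathbb R^{n+1})$ gives $\mathrm{gen}(F_r)>rn-n\,s_p(r)$ for every prime $p$. It remains to show that $\mathrm{gen}(F_r)>rn-s_2(r)$.

For a power of two $q$, take a complete binary tree with $q$ leaves, whose root has depth zero. Let $M_q=S^{n-1}\times(S^n)^{q-1}$, with a coordinate $x_0\in S^{n-1}$ and a coordinate $x_v\in S^n$ for each internal node $v$. Give leaf $j$ the feature
$$
\zeta_j=(x_0,0)+\sum_{v\text{ above }j}\pm\,4^{-1-\operatorname{depth}(v)}x_v ,
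$$
where the sign records which child of $v$ leads to $j$. These features are distinct and lie within $1/3$ of $(x_0,0)$. We obtain a map $M_q\to F_q$.

Tree automorphisms and simultaneous negation generate a subgroup $P_q\le G_q$ of order $2^q$. It acts on $M_q$ by signed permutations of the sphere coordinates. The map to $F_q$ is equivariant, so the action is free.

Deleting the last coordinate of each sphere gives an equivariant map from $M_q$ to a representation of dimension $qn-1=\dim M_q$. This map has exactly $2^q$ zeros, all transverse, and they form one orbit.

Now write $r$ as a sum of $s_2(r)$ powers of two. Let $M$ and $P$ be the products of the corresponding manifolds and groups. Scaling the features of the $l$th block by $3^l$ gives a $P$-equivariant map $M\to F_r$.

The closed manifold $M/P$ has dimension $rn-s_2(r)$. The vector bundle associated with the sum of the representations has a section with one transverse zero, so its top Stiefel–Whitney class is nonzero. If $M$ mapped equivariantly to a free $P$-complex of smaller dimension, the bundle would be pulled back from the quotient of that complex, and this class would vanish. This proves the lower bound.

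*Upper bound.* First, $\mathrm{gen}(F_q)\le qn$ for every $q\geq1$. For $\ell=1,\dots,n$, count the distinct nonzero length-$\ell$ prefixes of the features, up to sign. Each count is lower semicontinuous, and their sum lies between $1$ and $qn$. On a level set of the sum, each count is locally constant, so zero prefixes stay zero and ties persist. Lexicographic signing and sorting is then locally constant, and the level set is sortable. This proves the upper bound for $r\le2$, so assume $r\ge3$.

For each prime $p$ dividing $|G_r|$, write $r=\sum_l q_l$ as a sum of $s_p(r)$ powers of $p$.

- For $p=2$, let $\Gamma_2=\prod_l G_{q_l}$. Through $\prod_l F_{q_l}$, the space $F_r$ maps equivariantly to a free $\Gamma_2$-complex of dimension $rn-s_2(r)$.
- For odd $p$, let $\Gamma_p=\prod_l S_{q_l}$. Through $\prod_l\mathrm{Conf}_{q_l}(\mathbb R^{n+1})$, it maps equivariantly to a free $\Gamma_p$-complex of dimension $rn-n\,s_p(r)$.

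By Legendre's formula, $[G_r:\Gamma_p]$ is prime to $p$. All these dimensions are at most $k$, so there are $\Gamma_p$-equivariant maps from $F_r$ to $E=G_r^{*(k+1)}$.

By scaling, $F_r$ deformation retracts equivariantly to a proper open subset of the sphere $S^{r(n+1)-1}$. The quotient of this subset is a manifold with no compact component, so it has the homotopy type of a complex of dimension at most $r(n+1)-2$. Thus $F_r$ is equivariantly homotopy equivalent to a free complex of at most that dimension. Since $n\ge2$ and $2s_2(r)\le r+1$,
$$
r(n+1)-2\;\le\;2\big(rn-s_2(r)\big)-1\;\le\;2k-1 .
$$
Lemma A.2 now gives a $G_r$-equivariant map $F_r\to E$, so $\mathrm{gen}(F_r)\le k+1$. ∎

**Remark A.3.** For $1<m<n$, the space $\mathcal I_r$ contains its single-output counterpart and maps equivariantly to $F_r$. The threshold therefore lies between those of Theorems 5.3 and A.1. We have not determined it when these differ.
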